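# Efficient estimation of genewise variance with unknown correlation: when one array is enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-way nonparametric model of Fan, Feng and Niu (2010), each of $N$ genes has its own unknown mean, and the noise variance is a smooth function of intensity. Their limit theory for this function assumes independent intensities and equal correlations, and their method needs a second array when the correlation is unknown. We construct an asymptotically normal estimator that allows dependent intensities, an arbitrary unknown correlation matrix, and a single array with as few as two replications. It has the same leading bias as theirs, and its variance attains a local asymptotic minimax bound. For uncorrelated replications this variance is always strictly smaller than theirs, by a factor that can be arbitrarily large. We also determine when one array suffices. If the standard deviation function has smoothness $\beta>1$ and lies at $L^2$ distance at least $\tau$ from the constants, the minimax rate from one array is $N^{-\beta/(2\beta+1)}+\min(1,N^{-1/2}\tau^{-2})$.

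## 1. Introduction

A microarray measures thousands of genes, but each gene only a few times. Tests for differential expression and checks of normalization therefore rely on variance estimates that pool information across genes. Because the noise level changes with intensity, it is natural to pool through a variance function.

Let $Y_{gi}$ and $X_{gi}$ be the log-ratio and log-intensity in replication $i$ of gene $g$. Fan, Feng and Niu (2010), henceforth FFN, studied the model
$$
Y_{gi}=\alpha_g+\sigma(X_{gi})\varepsilon_{gi},\qquad g=1,\dots,N,\quad i=1,\dots,I. \tag{1}
$$
Here $I\ge2$ is fixed, and the effects $\alpha_g$ are unrestricted, as in Neyman and Scott (1948). The error vectors are independent $N(0,R)$, where $R$ is a correlation matrix, and are independent of the intensities.

FFN smooth certain quadratic forms in the residuals. They prove asymptotic normality when $I\ge3$, all intensities are i.i.d., and all correlations equal one number $\rho$. To estimate $\rho$ they use two or more independent arrays, adapting the method of Smyth, Michaud and Scott (2005). They give no lower bound, and they mention other correlation structures as a possible extension.

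Related work treats different models. Carroll and Wang (2008) let the variance depend on the unobserved mean; Nandy, Ling and Ignatiadis (2026) give a recent account of variance trends in genomics. Wang, Brown, Cai and Levine (2008) and Shen, Gao, Witten and Han (2020) find minimax rates for variance functions when the mean is smooth. Fan, Huang and Li (2007) combine a nonparametric variance with a parametric correlation, again under a structured mean.

The closest general theory is that of Lin and Carroll (2006), who study likelihoods in which one unknown function is evaluated several times. The first term of our variance is what their theory suggests for the within-gene contrasts at a fixed, regularly identified parameter. In model (1), however, identification is itself in question. With one array and constant $\sigma$, the contrasts determine only $(1-\rho)\sigma^2$.

Our starting point is the identity, with $\rho=R_{12}$,
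$$
\mathrm E\{(Y_{g1}-Y_{g2})^2\mid X_{g1}=y,X_{g2}=z\}
=(1-\rho)\{\sigma^2(y)+\sigma^2(z)\}+\rho\{\sigma(y)-\sigma(z)\}^2 .
$$
The diagonal $y=z$ gives $(1-\rho)\sigma^2$. The last term then gives $\rho$, unless $\sigma$ is constant. This is a form of identification through heteroscedasticity [compare Rigobon (2003)]. It becomes weak as $\sigma$ flattens, a phenomenon studied in general by Andrews and Cheng (2012) and Kaji (2021).

We prove a two-sided bound on the Fisher information that remains valid as $\sigma$ flattens. From it we obtain one estimator that is asymptotically normal and efficient down to the scale at which consistent estimation becomes impossible. The construction uses familiar devices: error contrasts [Patterson and Thompson (1971)], scoring steps with sample splitting [Schick (1986)], and sieve Riesz representers [Chen and Liao (2014)].

Section 2 gives the estimator, its limit distribution and the lower bounds. Section 3 compares it with the estimators of FFN, and Section 4 specializes to one array. Section 5 summarizes. The regularity conditions and proofs are in the Appendix.

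## 2. Efficient estimators of genewise variance

### 2.1. Correlation structures and information

Intensities are scaled to $[0,1]$, and $\mathbf X=(X_1,\dots,X_I)$ denotes a generic intensity vector, with marginal densities $f_i$. Let $\mathbf e$ be the vector of ones, $\mathbf e_i$ the unit vectors, $\mathbf I$ the identity matrix and $\mathbf E=\mathbf e\mathbf e^T$.

What is known about $R$ is described by a fixed linear space $\mathcal S\ni R$ of symmetric matrices with constant diagonal. The main examples are these.

| Situation | $\mathcal S$ | $\mathbf E\in\mathcal S$? |
|---|---|---|
| $R$ known | $\operatorname{span}\{R\}$ | no |
| Several independent arrays, stacked, with a common correlation within arrays | span of $\mathbf I$ and the block diagonal matrix of ones | no |
| One array, equal correlations | $\operatorname{span}\{\mathbf I,\mathbf E\}$ | yes |
| One array, nothing known | all symmetric matrices with constant diagonal | yes |

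We reparametrize by
$$
\rho=R_{12},\qquad \lambda=(1-\rho)^{-1},\qquad s=\lambda^{-1/2}\sigma,\qquad M=\lambda R .
$$
Then $\sigma^2=M_{11}s^2$, and $M$ lies in the affine space $\mathcal M=\{M\in\mathcal S:M_{11}-M_{12}=1\}$. Its space of directions is $\mathcal T=\{T\in\mathcal S:T_{11}=T_{12}\}$. For any matrix $T$ with constant diagonal, put $T^\circ=T-T_{11}\mathbf E$. For a function $a$, put $D_a=\operatorname{diag}\{a(X_1),\dots,a(X_I)\}$.

Let the rows of $\mathbf C$ be an orthonormal basis of $\mathbf e^\perp$. The contrasts $\mathbf U_g=\mathbf C\mathbf Y_g$ are free of $\alpha_g$. Given the intensities, they are centered normal with covariance
$$
\Gamma=\Gamma(s,M)=\mathbf CD_sMD_s\mathbf C^T .
$$
The derivative of $\Gamma$ in a direction $\xi=(a,T)\in\Xi=L^2[0,1]\times\mathcal T$ is
$$
L\xi=L_{s,M}\xi=\mathbf C(D_aMD_s+D_sMD_a+D_sTD_s)\mathbf C^T .
$$
We always write $t=T_{11}$ for the corresponding change in $\lambda$.

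For symmetric matrices let $(H,H')_W=\frac12\operatorname{tr}(WHWH')$ and $|H|_W^2=(H,H)_W$. For matrix functions of $\mathbf X$ let $\langle H,H'\rangle_*=\mathrm E(H,H')_{\Gamma^{-1}}$. The score of gene $g$ in direction $\xi$ is
$$
S_g(\xi)=(L\xi,\ \mathbf U_g\mathbf U_g^T-\Gamma)_{\Gamma^{-1}},
$$
evaluated at $\mathbf X_g$. Its variance is $\|L\xi\|_*^2$.

Two quantities govern the results:
$$
\mathcal I(x)=\sum_{i=1}^If_i(x)\,\mathrm E(\omega_i\mid X_i=x),
\qquad
\Omega=\sup_{\xi\ne0}\frac{t^2}{\|L\xi\|_*^2}. \tag{2}
$$
Here $\Omega$ is the information bound for $\lambda$, and $\omega_i$ is the Fisher information in $\mathbf U$ for the single number $\sigma^2(X_i)$. With $\Sigma=D_\sigma RD_\sigma$ and $P=\mathbf C^T\Gamma^{-1}\mathbf C$, differentiation gives
$$
\omega_i=\frac{\{(P\Sigma)_{ii}\}^2+P_{ii}(\Sigma P\Sigma)_{ii}}{4\sigma^4(X_i)} . \tag{3}
$$

### 2.2. The estimator

Fix $x\in(0,1)$, a kernel $K$ and a bandwidth $h$. Write $K_h(y)=h^{-1}K\{(y-x)/h\}$ and $d_K=\int K^2$. The smoothed variance and its derivative are
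$$
\psi(s,M)=M_{11}\int K_hs^2,\qquad
\phi_{s,M}(\xi)=2M_{11}\int K_hsa+t\int K_hs^2 .
$$
Let $\Xi_k$ consist of the directions whose function $a$ is constant on each of $k$ equal bins. Given a starting value $(\tilde s,\tilde M)$, weights $W$ and a set of genes, the *scoring step* is the linear least squares solution
$$
\hat\xi=(\hat a,\hat T)=\arg\min_{\xi\in\Xi_k}\sum_g
\bigl|\mathbf U_g\mathbf U_g^T-\tilde\Gamma-\tilde L\xi\bigr|_W^2 . \tag{4}
$$
Tildes denote evaluation at $(\tilde s,\tilde M)$, and the $g$th term is evaluated at $\mathbf X_g$.

Split the genes into three folds of size $n=N/3$, discarding at most two genes.

*Step 1 (first fold).* Divide $[0,1]$ into $k_0=\lceil N^{1/4}/\log N\rceil$ equal cells. For each pair $i\neq j$ and each cell, regress $(Y_{gi}-Y_{gj})^2/2$ on $1$ and $(X_{gi}+X_{gj})/2$, using the genes with both intensities in that cell. Call the piecewise linear fit $\tilde v_{ij}$. On each of the $k$ bins, let $\tilde s$ be the value of $\max(\tilde v_{12},0)^{1/2}$ at the midpoint. Let $\tilde Q$ have zero diagonal and off-diagonal entries $\int\tilde v_{ij}/\int\tilde v_{12}$. Choose $\tilde M\in\mathcal M$ to minimize the Frobenius norm of $\tilde M^\circ+\tilde Q$, taking $\tilde M_{11}=0$ if $\mathbf E\in\mathcal S$.

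*Step 2 (second fold, only if $\mathbf E\in\mathcal S$).* Compute (4) with $W=\mathbf I$, and replace $\tilde M$ by $\tilde M+\hat t\mathbf E$.

*Step 3 (third fold).* Compute (4) with $W=\tilde\Gamma^{-1}$. Record
$$
\psi(\tilde s,\tilde M)+\tilde\phi(\hat\xi),\qquad
\tilde M_{11}+\hat t,\qquad
\frac13\max_{\xi\in\Xi_k}\frac{\tilde\phi(\xi)^2}{\sum_g|\tilde L\xi|_W^2}.
$$

*Step 4.* Rotate the folds cyclically and average each recorded quantity over the three rotations. Call the averages $\hat\sigma^2(x)$, $\hat\lambda$ and $\hat V$, and put $\hat\rho=1-1/\hat\lambda$.

The estimators may be defined arbitrarily when a required inverse does not exist, an event whose probability tends to zero. Their distributions do not depend on the $\alpha_g$.

### 2.3. Asymptotic properties

The parameters may change with $N$. To measure the variation of $\sigma$, put
$$
\tau=\Bigl\|\sigma-\int\sigma\Bigr\|_{L^2},\qquad \tau_4=\Bigl\|\sigma-\int\sigma\Bigr\|_{L^4}.
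$$
The conditions in the Appendix require smoothness $\beta>1$ and a continuous joint density of $\mathbf X$ that is positive on the diagonal. When $\mathbf E\in\mathcal S$ they also require $N\tau^4\to\infty$, which holds for every fixed nonconstant $\sigma$.

**Theorem 1.** *Suppose conditions 1–4 hold, and let $b(x)=\int K_h\sigma^2-\sigma^2(x)$. Then*
$$
V^{-1/2}\{\hat\sigma^2(x)-\sigma^2(x)-b(x)\}\xrightarrow{D}N(0,1),\qquad \hat V/V\xrightarrow{P}1,
$$
*where*
$$
V=\frac{d_K}{Nh\,\mathcal I(x)}+\frac{(1-\rho)^2\sigma^4(x)\,\Omega}{N}. \tag{5}
$$
*Moreover, $\mathcal I(x)\asymp1$. If $\mathbf E\notin\mathcal S$, then $\Omega=O(1)$. If $\mathbf E\in\mathcal S$, then*
$$
\Omega\asymp\Bigl(\tau^2+\tau_4^2\max_{i\ne j}|R_{ij}-\rho|\Bigr)^{-2}. \tag{6}
$$

For a fixed, twice continuously differentiable $\sigma^2$ and a symmetric kernel,
$$
b(x)=\tfrac12h^2(\sigma^2)''(x)\int y^2K(y)\,dy+o(h^2),
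$$
as in FFN. For fixed $R$ and fixed nonconstant $\sigma$, the second term of (5) is negligible. In that case, not knowing $R$ costs nothing to first order, even with one array.

The correlation estimator is also asymptotically normal. The case $\Omega=0$, excluded below, is the one in which $\mathcal S$ determines $\rho$.

**Theorem 2.** *Suppose conditions 1–4 hold and $\Omega>0$. With $V_\rho=(1-\rho)^4\Omega/N$,*
$$
V_\rho^{-1/2}(\hat\rho-\rho)\xrightarrow{D}N(0,1).
$$

**Remark 1.** In two respects our conditions are stronger than those of FFN. We need $Nh/\log N\to\infty$ in place of $Nh\to\infty$. We also work on a compact range where $\sigma$ and the marginal densities are bounded away from zero. For fixed parameters on an open range, one can keep only the genes whose intensities all fall in a compact interval $\Lambda$ on which the conditions hold. Theorem 1 applies to those genes, and the leading variance has $\omega_i1\{\mathbf X\in\Lambda^I\}$ in place of $\omega_i$ in (2). By monotone convergence, the loss vanishes as $\Lambda$ exhausts the range.

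### 2.4. Lower bounds

Fix a parameter sequence $(\sigma,R)$ as in Theorem 1. Call another sequence $(\sigma',R')$ a *neighbor* if it satisfies conditions 2 and 4, possibly with a larger constant $A$, and
$$
\|\sigma'-\sigma\|_\infty\to0,\qquad R'-R\to0,\qquad \Omega'=\Omega\{1+o(1)\}.
$$
Neighbors thus have asymptotically the same $V$ and $V_\rho$.

**Theorem 3.** *Suppose conditions 1–4 hold and $\liminf Nh^{2\beta+1}>0$. Let $l\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$, and let $Z\sim N(0,1)$. Every sequence of estimators $\psi_N$ based on the full data satisfies*
$$
\sup_{\text{neighbors}}\ \liminf_{N\to\infty}\ \sup_{\alpha\in\mathbb R^N}
\mathrm E_{\sigma',R',\alpha}\,l\Bigl(V^{-1/2}\Bigl\{\psi_N-\int K_h\sigma'^2\Bigr\}\Bigr)\ \ge\ \mathrm E\,l(Z).
$$
*Equality holds for $\hat\sigma^2(x)$. If $\Omega>0$, the same bound holds for estimating $\rho'$, with $V_\rho$ in place of $V$, and $\hat\rho$ attains it.*

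Theorem 3 shows that (5) is the best variance available at the given bias. The next theorem concerns $\sigma^2(x)$ itself. Let $\Theta_N$ be the set of all $(\sigma,R,\alpha)$ that satisfy condition 2 and have $\tau\ge\tau_N$. Put
$$
r_N=\begin{cases}
N^{-\beta/(2\beta+1)},&\mathbf E\notin\mathcal S,\\[2pt]
N^{-\beta/(2\beta+1)}+\min(1,N^{-1/2}\tau_N^{-2}),&\mathbf E\in\mathcal S.
\end{cases}
$$

**Theorem 4.** *Suppose condition 1 holds, $A>1$, and $\mathcal S$ contains a correlation matrix whose eigenvalues exceed $1/A$. There are $\tau_0,c>0$ such that, for every sequence $0\le\tau_N\le\tau_0$,*
$$
\liminf_{N\to\infty}\ \inf_{\psi_N}\ \sup_{\Theta_N}\mathrm P\{|\psi_N-\sigma^2(x)|\ge cr_N\}>0 .
$$
*Conversely, take $h=N^{-1/(2\beta+1)}$, $k=\lceil N^{2/3}\rceil$ and a kernel whose moments of orders $1,\dots,\lceil\beta\rceil-1$ vanish. Then $\hat\sigma^2(x)$, truncated to $[0,A]$, has error $O_P(r_N)$ uniformly over $\Theta_N$.*

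The estimator does not use $\tau_N$. Theorem 4 also shows that the threshold in condition 4 cannot be lowered.

## 3. Comparisons

This section uses the setting of FFN. The parameters are fixed, $I\ge3$, the correlations are equal, and the intensities are i.i.d. with density $f$. Write $\sigma_1=\mathrm E\sigma(X_1)$ and $\sigma_2=\mathrm E\sigma^2(X_1)$. Both methods have leading variance $d_Kv/\{NIhf(x)\}$. We write $v_F$ for their constant $v$. Ours is $v_*=1/\mathrm E(\omega_1\mid X_1=x)$.

### 3.1. Uncorrelated replications

The constant in Theorem 1 of FFN can be rearranged as
$$
v_F=2\Bigl\{\sigma^2(x)+\frac{\sigma_2}{I-1}\Bigr\}^2+\frac{2\sigma_2^2}{(I-1)^2(I-2)} .
$$
For $R=\mathbf I$, formula (3) gives $\omega_1=\frac12\{\sigma^2(X_1)+H\}^{-2}$, where $H=\{\sum_{j\ge2}\sigma^{-2}(X_j)\}^{-1}$. The harmonic mean is at most the arithmetic mean, so $\mathrm EH\le\sigma_2/(I-1)$. By Jensen's inequality,
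$$
v_*=\frac{2}{\mathrm E[\{\sigma^2(x)+H\}^{-2}]}\le2\Bigl\{\sigma^2(x)+\frac{\sigma_2}{I-1}\Bigr\}^2<v_F .
$$
The improvement is strict even for constant $\sigma$.

It can also be arbitrarily large. Let $\pi=\mathrm P\{\sigma(X_2)\le\sigma(x)\}$. Since $H\le\sigma^2(X_2)$, we have $v_*\le8\sigma^4(x)/\pi$. Hence
$$
\frac{v_F}{v_*}\ge\frac{\pi\,\sigma_2^2}{4(I-1)(I-2)\sigma^4(x)},
$$
which is unbounded over variance functions.

### 3.2. Correlated replications

FFN smooth a quadratic form $Z_1$ in the contrasts, for which
$$
\mathrm E(Z_1\mid\mathbf X)=\sigma^2(X_1)-\frac{2\rho\,\sigma(X_1)}{I-1}\sum_{j\ge2}\sigma(X_j)+\text{terms free of }X_1 .
$$
They then take the larger root of a quadratic equation. With $\rho$ and $\sigma_1$ known, that root converges to $\rho\sigma_1+|\sigma(x)-\rho\sigma_1|$. It is therefore consistent only where $\sigma(x)\ge\rho\sigma_1$. Theorem 1 has no such restriction.

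Where $\sigma(x)>\rho\sigma_1$, the constant given by their Theorem 3 and the delta method is
$$
v_F=\frac{\mathrm E\{\operatorname{var}(Z_1\mid\mathbf X)\mid X_1=x\}}{\{1-\rho\sigma_1/\sigma(x)\}^2}.
$$
Given $\mathbf X$, the covariance of $Z_1$ with the score for $\sigma^2(X_1)$ is the derivative of $\mathrm E(Z_1\mid\mathbf X)$ with respect to $\sigma^2(X_1)$. Its mean given $X_1=x$ is $1-\rho\sigma_1/\sigma(x)$. The Cauchy–Schwarz inequality now gives $v_*\le v_F$.

With $J$ arrays, averaging divides their variance by $J$. Stacking the arrays multiplies $\mathcal I(x)$ by at least $J$, because the stacked contrasts include the within-array contrasts. So the comparison persists.

## 4. Application to a single array

For a nearly flat variance function, both terms of (5) have a closed form. Let $\gamma=(\sigma_2/\sigma_1^2-1)^{1/2}$ be the coefficient of variation of $\sigma(X_1)$.

**Corollary 1.** *In Theorem 1, let the intensities be i.i.d. with density $f$, let $\mathcal S=\operatorname{span}\{\mathbf I,\mathbf E\}$, and let $\tau\to0$. Then*
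$$
V\sim\frac{2I\sigma^4(x)}{(I-1)N}\Bigl\{\frac{d_K}{(I-1)hf(x)}+\frac{(1-\rho)^2}{(I^2-2I+2)\gamma^4}\Bigr\}.
$$

For equal correlations, $\beta=2$, a symmetric kernel and $h\asymp N^{-1/5}$, there are three regimes.

| Variation of $\sigma$ | Rate | Conclusion |
|---|---|---|
| $\tau\gg N^{-1/20}$ | $N^{-2/5}$ | The limit law is the same as with known $\rho$. |
| $N^{-1/4}\ll\tau\ll N^{-1/20}$ | $N^{-1/2}\tau^{-2}$ | The bias is negligible, so Theorem 3 gives efficiency for $\sigma^2(x)$ itself. |
| $\tau=O(N^{-1/4})$ | $1$ | No estimator is uniformly consistent. |

A second independent array removes the last two regimes. Since $N^{-1/20}$ decreases very slowly, it can remain valuable at realistic sample sizes.

## 5. Summary

The variance function in model (1) can be estimated efficiently without independent intensities, equal correlations or repeated arrays. The order of the cost of an unknown correlation depends on whether $\mathbf E\in\mathcal S$. If $\mathbf E\notin\mathcal S$, there is no first-order cost. If $\mathbf E\in\mathcal S$, the cost is the second term of (5), and it is unavoidable.

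The results are asymptotic and assume normal errors; finite-sample behavior is not studied here. The lower bounds treat the gene effects as unrestricted, so assumptions such as sparsity could permit further gains.

## Appendix

We work under the following conditions.

1. The vectors $\mathbf X_g$ are i.i.d. with a fixed continuous density $p$ on $[0,1]^I$, and $p(y,\dots,y)>0$ for all $y\in[0,1]$.
2. For fixed $\beta>1$ and $A<\infty$, we have $\|\sigma^2\|_{C^\beta}\le A$ and $\sigma^2\ge1/A$. The matrix $R\in\mathcal S$ has eigenvalues at least $1/A$. Here $C^\beta$ is the Hölder space with $\lceil\beta\rceil-1$ derivatives.
3. $K$ is bounded, has bounded support and integrates to one. Also $h\to0$, $kh\to\infty$, $k/\sqrt N\to\infty$ and $k\log N/N\to0$.
4. If $\mathbf E\in\mathcal S$, then $N\tau^4\to\infty$.

A suitable $k$ exists whenever $h\to0$ and $Nh/\log N\to\infty$.

We write $|\cdot|$ for the Frobenius norm, and $\|a\|$, $\|a\|_1$ for the Lebesgue $L^2$ and $L^1$ norms. For functions of $\mathbf X$, put $\|H\|^2=\mathrm E|H|^2$, so that $\|H\|\asymp\|H\|_*$. Constants in $\lesssim$ and $\asymp$ do not depend on $N$ or on the direction $\xi$. Put
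$$
u=s-\int s,\qquad w=\|u\|_\infty,\qquad a_0=\frac{u^2}{2s},\qquad
\kappa=\begin{cases}\tau,&\mathbf E\in\mathcal S,\\1,&\mathbf E\notin\mathcal S.\end{cases}
$$
Then $\|u\|\asymp\tau\lesssim\kappa\lesssim1$ and $N\kappa^4\to\infty$. Since $u$ is uniformly Lipschitz, $|u|\ge w/2$ on an interval of length $\gtrsim w$. Hence
$$
w^3\lesssim\tau^2. \tag{7}
$$
With $\mathbf a=D_a\mathbf e$, we will often use
$$
\mathbf CD_a\mathbf ED_s\mathbf C^T=(\mathbf C\mathbf a)(\mathbf C\mathbf s)^T,\qquad
|\mathbf C\mathbf s|\lesssim w,\qquad \|\mathbf C\mathbf s\|\lesssim\tau . \tag{8}
$$
We will also use the exact expansion
$$
\Gamma(s+a,M+T)-\Gamma(s,M)-L_{s,M}(a,T)
=\mathbf C\{D_a(M+T)D_a+D_aTD_s+D_sTD_a\}\mathbf C^T. \tag{9}
$$

The first lemma is the information bound on which the other proofs depend.

**Lemma 1.** *Let $s$ be the true function, and let $M$ be any bounded sequence in $\mathcal M$, not necessarily positive definite. Put $L=L_{s,M}$ and $\nu=\tau^2+\|u^2\|\max_{i\ne j}|1+M^\circ_{ij}|$. For $\xi\in\Xi$,*
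$$
\|L\xi\|\asymp\|a+ta_0\|+|T^\circ|+\nu|t|, \tag{10}
$$
$$
\|a\|_1+|T^\circ|+\kappa^2|t|+(w+\kappa)\|a\|\lesssim\|L\xi\|. \tag{11}
$$
*These bounds also hold with $p$ replaced by the uniform density.*

*Proof.* Let $c_{ij}=\mathbf C(\mathbf e_i-\mathbf e_j)$. By polarization, $|H|\asymp\max_{i\ne j}|c_{ij}^THc_{ij}|$ for symmetric $H$. At $(X_i,X_j)=(y,z)$, the quantity $c_{ij}^T(L\xi)c_{ij}$ equals
$$
\begin{aligned}
L_{ij}\xi(y,z)={}&2M_{11}\{s(y)-s(z)\}\{a(y)-a(z)\}-2M^\circ_{ij}\{a(y)s(z)+s(y)a(z)\}\\
&+t\{s(y)-s(z)\}^2-2T^\circ_{ij}s(y)s(z).
\end{aligned} \tag{12}
$$
This formula holds for every symmetric $T$ with constant diagonal. Put $\bar a=a+ta_0$. Then
$$
L\xi=L(\bar a,T^\circ)+tL(-a_0,\mathbf E), \tag{13}
$$
$$
L_{ij}(-a_0,\mathbf E)(y,z)=(1+M^\circ_{ij})\{u^2(y)+u^2(z)\}-2u(y)u(z)+O(w^3). \tag{14}
$$
Since $p$ is bounded, the upper bound in (10) follows from (7), (13) and (14).

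For the lower bound, write $\ell=\|L\xi\|$. Fix $\delta>0$ so small that $p$ is bounded below on $B^I$ for all intervals $B\subset[0,1]$ of length $\delta$. Then $\|L_{ij}\xi\|_{L^2(B^2)}\lesssim\ell$. Cover $[0,1]$ by finitely many such intervals, with consecutive ones overlapping in length at least $\delta/2$. Recall that $M^\circ_{12}=-1$ and $T^\circ_{12}=0$.

The kernel $L_{12}\xi$ is a symmetric bilinear combination of the five functions $1,s,s^2,a,sa$. Diagonalize it on their span in $L^2(B)$:
$$
L_{12}\xi(y,z)=\sum_{j\le5}\mu_j\varphi_j(y)\varphi_j(z),
$$
with at most five orthonormal functions $\varphi_j$. This identity holds for all $y,z$ outside one null subset of $B$, including $y=z$. Since $L_{12}\xi(y,y)=4s(y)a(y)$,
$$
4\int_Bs|a|\le\sum_j|\mu_j|\le\sqrt5\,\|L_{12}\xi\|_{L^2(B^2)} .
$$
Thus $\|a\|_1\lesssim\ell$.

Let $s_B$ be the average of $s$ over $B$. Integrating $L_{12}\xi$ over $B^2$ now gives $|t|\int_B(s-s_B)^2\lesssim\ell$. For consecutive intervals,
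$$
\tfrac\delta2(s_B-s_{B'})^2\le2\int_B(s-s_B)^2+2\int_{B'}(s-s_{B'})^2 .
$$
Hence $\tau^2\lesssim\sum_B\int_B(s-s_B)^2$, and so $\tau^2|t|\lesssim\ell$. Integrating (12) over $B^2$ for the other pairs gives $|T^\circ|\lesssim\ell$.

It follows that $\|\bar a\|_1\lesssim\ell$. By (13), (14) and $1+M^\circ_{12}=0$, we also have $\|L_{12}(\bar a,0)\|_{L^2(B^2)}\lesssim\ell$. The average of $L_{12}(\bar a,0)(y,z)$ over $z\in B$ is
$$
2\bigl[s_B+M_{11}\{s(y)-s_B\}\bigr]\bar a(y)+O(\|\bar a\|_1).
$$
If $\delta$ was chosen small enough, the bracket is bounded below on $B$. Therefore $\|\bar a\|\lesssim\ell$. Now (13) gives $|t|\,\|L(-a_0,\mathbf E)\|\lesssim\ell$, and (14) gives $\nu|t|\lesssim\ell$. This proves (10).

If $\mathbf E\notin\mathcal S$, the map $T\mapsto T^\circ$ is injective on $\mathcal S$, so $|t|\lesssim|T^\circ|$. Thus $\kappa^2|t|\lesssim\ell$ in both cases. Finally, $\|a\|\lesssim\ell+w^2|t|$, and $(w+\kappa)w^2\lesssim\kappa^2$ by (7). This proves (11). The uniform density satisfies condition 1, so the same proof applies to it. ∎

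**Lemma 2.** *Let $(s,M)$ be as in Lemma 1, and let $M'\in\mathcal M$ be bounded. If $\epsilon=\|s'-s\|_\infty+|M'^\circ-M^\circ|\le\kappa$, then*
$$
\|(L_{s',M'}-L_{s,M})\xi\|\lesssim\bigl(\epsilon/\kappa+|M'_{11}-M_{11}|\bigr)\|L_{s,M}\xi\| .
$$

*Proof.* Write $T=T^\circ+t\mathbf E$, and split $M'-M$ in the same way. By (8), the terms containing $a$ change by at most a constant times $(\epsilon+w|M'_{11}-M_{11}|)\|a\|$. The term containing $T$ changes by at most a constant times $\epsilon|T^\circ|+\epsilon(\tau+\epsilon)|t|$. Apply (11). ∎

From now on, $M$ and $L$ refer to the true parameter.

**Lemma 3.** *Consider (4) on $n$ genes, with a nonrandom starting value. Suppose $\tilde s$ is constant on bins, $\tilde M\in\mathcal M$ is bounded, and $\epsilon=\|\tilde s-s\|_\infty+|\tilde M^\circ-M^\circ|=o(\kappa)$. Let $s_k$ be the midpoint step approximation of $s$, and put*
$$
\tilde\lambda=\tilde M_{11},\qquad \xi_0=(s_k-\tilde s,\,M-\tilde M),\qquad
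r=\epsilon^2+\epsilon\kappa|\tilde\lambda-\lambda|+k^{-1}.
$$

*(a) If $W=\mathbf I$, then $\kappa^2|\tilde\lambda+\hat t-\lambda|=O_P(N^{-1/2}+r)$.*

*(b) Let $W=\tilde\Gamma^{-1}$, $\tilde\lambda-\lambda\to0$ and $r=o(N^{-1/2})$. Let a linear functional $\chi$ and a direction $\zeta\in\Xi_k$ be nonrandom and satisfy, uniformly in $\xi\in\Xi_k$,*
$$
\chi(\xi)=\langle L\zeta,L\xi\rangle_*+o(\|L\zeta\|\,\|L\xi\|). \tag{15}
$$
*Then*
$$
\chi(\hat\xi-\xi_0)=\frac1n\sum_gS_g(\zeta)+o_P(N^{-1/2}\|L\zeta\|),
$$
$$
\max_{\xi\in\Xi_k}\frac{n\chi(\xi)^2}{\sum_g|\tilde L\xi|_W^2}=\|L\zeta\|_*^2\{1+o_P(1)\}.
$$

*Proof.* Apply Lemmas 1 and 2 at $(s,\tilde M)$. They show that $\|a+ta_0\|$ and the left side of (11) are $\lesssim\|\tilde L\xi\|$. For a step function $a$, averaging over a bin gives $\|a\|_\infty\lesssim\sqrt k\|a+ta_0\|+w^2|t|$. Also $(w+\epsilon)^2/\kappa^2\lesssim\kappa^{-2/3}\lesssim\sqrt k$. Hence, for $\xi\in\Xi_k$,
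$$
\sup_{\mathbf X}|\tilde L\xi|\lesssim\|a\|_\infty+|T^\circ|+(w+\epsilon)^2|t|\lesssim\sqrt k\,\|\tilde L\xi\| . \tag{16}
$$
The same bound holds for $L$.

Write $\langle H,H'\rangle_n=n^{-1}\sum_g(H,H')_W$. In both parts the eigenvalues of $W$ are bounded away from zero and infinity. We use the matrix Chernoff inequality [Tropp (2012), Theorem 1.1]. It concerns $n$ i.i.d. positive semidefinite matrices of order $d$, with mean $\mathbf I$ and norm at most $B$. For $0<\eta<1$, their average is within $\eta$ of $\mathbf I$ in operator norm, except with probability at most $2d\exp\{-n\eta^2/(3B)\}$.

Apply this to the Gram matrix of (4), in a basis that is orthonormal for its expectation. By (16), both $d$ and $B$ are $O(k)$. Since $k\log N/N\to0$, uniformly on $\Xi_k$,
$$
\langle\tilde L\xi,\tilde L\xi'\rangle_n=\mathrm E(\tilde L\xi,\tilde L\xi')_W+o_P(\|\tilde L\xi\|\,\|\tilde L\xi'\|). \tag{17}
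$$

Put $\Delta=\Gamma-\tilde\Gamma-\tilde L\xi_0$. Use (9) at $(\tilde s,\tilde M)$, together with (8) and $\|s-s_k\|_\infty\lesssim1/k$. This gives $\|\Delta\|\lesssim r$.

For a linear functional $\chi$, define $\hat\zeta\in\Xi_k$ by $\chi(\xi)=\langle\tilde L\hat\zeta,\tilde L\xi\rangle_n$ on $\Xi_k$. The normal equations give
$$
\chi(\hat\xi-\xi_0)=\langle\tilde L\hat\zeta,\Delta\rangle_n+\langle\tilde L\hat\zeta,\mathbf U\mathbf U^T-\Gamma\rangle_n . \tag{18}
$$
The first term is $\|\tilde L\hat\zeta\|_nO_P(r)$. Given the intensities, the second is centered with variance $\lesssim\|\tilde L\hat\zeta\|_n^2/n$. For $\chi(\xi)=t$, (11) and (17) give $\|\tilde L\hat\zeta\|_n=O_P(\kappa^{-2})$. This proves (a).

In (b), $W-\Gamma^{-1}\to0$ uniformly. By Lemma 2, the right side of (17) is $\langle L\xi,L\xi'\rangle_*+o_P(\|L\xi\|\|L\xi'\|)$. Comparison with (15) gives $\|L(\hat\zeta-\zeta)\|=o_P(\|L\zeta\|)$. The maximum in the statement equals $\|\tilde L\hat\zeta\|_n^2$, so the second claim follows.

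Next,
$$
\|\tilde L\hat\zeta-L\zeta\|_n\le\|\tilde L(\hat\zeta-\zeta)\|_n+\|(\tilde L-L)\zeta\|_n=o_P(\|L\zeta\|),
$$
by (17) for the first term, and by Lemma 2 and Markov's inequality for the second. Therefore the last term of (18) differs from $n^{-1}\sum_gS_g(\zeta)$ by a conditionally centered variable with conditional variance $o_P(\|L\zeta\|^2/n)$. This proves the first claim. ∎

By Lemma 1, $\Xi$ is a Hilbert space under $\langle L\cdot,L\cdot\rangle_*$. Let $\zeta_2$ be the Riesz representer of $\xi\mapsto t$, so that $\|L\zeta_2\|_*^2=\Omega$. By (11), $\Omega\lesssim\kappa^{-4}=o(N)$. Testing with a fixed $(0,T)$ shows that either $\Omega=0$ for all $N$, or $\Omega\gtrsim1$.

**Lemma 4.** *(a) We have $\mathcal I\asymp1$. There is $\zeta_1\in\Xi$ such that $\zeta=\zeta_1+s^2(x)\zeta_2$ satisfies $\|L\zeta\|_*^2\sim NV$, and (15) holds on all of $\Xi$ for $\chi=\phi_{s,M}$.*

*(b) For each small $\eta>0$ and $j=1,2$, there is $\zeta_{j\eta}=(a_{j\eta},T_{j\eta})\in\Xi$ such that, for large $N$, $\|L(\zeta_{j\eta}-\zeta_j)\|\lesssim\eta\|L\zeta_j\|$ and*
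$$
\|a_{1\eta}\|_\infty\le C_\eta h^{-1},\qquad \|a_{1\eta}\|_{C^\beta}\le C_\eta h^{-1-\beta},
$$
$$
\|a_{2\eta}\|_\infty\le C_\eta(\Omega^{1/2}+w^2\Omega),\qquad \|a_{2\eta}\|_{C^\beta}\le C_\eta\Omega .
$$

*(c) There are $\bar\zeta_j\in\Xi_k$ with $\|L(\bar\zeta_j-\zeta_j)\|=o(\|L\zeta_j\|)$.*

*Proof.* Write $L(a,0)=\sum_ia(X_i)G_i$, where
$$
G_i=\mathbf C(\mathbf e_i\mathbf e_i^TMD_s+D_sM\mathbf e_i\mathbf e_i^T)\mathbf C^T .
$$
Then
$$
\langle L(a',0),L\xi\rangle_*=\int a'(y)\Bigl\{m(y)a(y)+\int\mathcal K(y,z)a(z)\,dz+g_T(y)\Bigr\}dy. \tag{19}
$$
With $x_i=y$ and $x_j=z$ held fixed and the other coordinates integrated out, the coefficients are
$$
m=\sum_i\int(G_i,G_i)_{\Gamma^{-1}}\,p,\qquad
\mathcal K=\sum_{i\ne j}\int(G_i,G_j)_{\Gamma^{-1}}\,p,\qquad
g_T=\sum_i\int(G_i,L(0,T))_{\Gamma^{-1}}\,p .
$$
The functions $m$ are bounded and equicontinuous, $\mathcal K$ is bounded, and $|g_T|\lesssim|T^\circ|+w^2|t|$. The chain rule gives $m=4\lambda^2s^2\mathcal I$. Take $T=0$, and let $a=a'$ be the indicator of a shrinking interval. Then (10) and (19) give $m\gtrsim1$, so $\mathcal I\asymp1$.

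(a) Put $\zeta_1=(2\lambda sK_h/m,\,0)$. By (19),
$$
\|L\zeta_1\|_*^2=\int K_h^2/\mathcal I+O(1)\sim\frac{d_K}{h\,\mathcal I(x)} .
$$
Also $\langle L\zeta_1,L\zeta_2\rangle_*=0$, because $\zeta_1$ has $t=0$. Hence $\|L\zeta\|_*^2\sim NV\asymp h^{-1}+\Omega$. Again by (19),
$$
|\phi_{s,M}(\xi)-\langle L\zeta,L\xi\rangle_*|\lesssim\|a\|_1+|T^\circ|+(w^2+h)|t|.
$$
We have $|t|\lesssim\Omega^{1/2}\|L\xi\|$ and $w^3|t|\lesssim\|L\xi\|$, so $w^2|t|\lesssim\Omega^{1/6}\|L\xi\|$. The right side is therefore
$$
\lesssim(1+\Omega^{1/6}+h\Omega^{1/2})\|L\xi\|=o\bigl((NV)^{1/2}\bigr)\|L\xi\| .
$$

(b) Choose a smooth, compactly supported $K^\eta$ within $\eta$ of $K$ in $L^2$. Put $\zeta_{1\eta}=(2\lambda s(x)K^\eta_h/m(x),\,0)$. The claims for $j=1$ follow from scaling and the equicontinuity of $s/m$.

For $j=2$, choose a positive polynomial $p_\eta$ with $\|p_\eta-p\|_\infty\le\eta$. By Lemma 1, the norms of $L\xi$ under $p$ and under the uniform density are equivalent. Replacing $p$ by $p_\eta$ thus changes $\langle L\xi,L\xi'\rangle_*$ by $O(\eta\|L\xi\|\|L\xi'\|)$. Let $\zeta_{2\eta}$ represent $t$ in the new inner product. Then
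$$
\|L(\zeta_{2\eta}-\zeta_2)\|\lesssim\eta\,\Omega^{1/2},\qquad
\|a_{2\eta}\|_1+|T_{2\eta}^\circ|\lesssim\Omega^{1/2},\qquad |t_{2\eta}|\lesssim\Omega .
$$
In that inner product, $\zeta_{2\eta}$ is orthogonal to every $(a',0)$. So (19), with coefficients computed from $p_\eta$, gives
$$
a_{2\eta}(y)=-\frac1{m(y)}\Bigl\{\int\mathcal K(y,z)a_{2\eta}(z)\,dz+g_{T_{2\eta}}(y)\Bigr\}.
$$
For small $\eta$ we still have $m\gtrsim1$, and the supremum bound follows. The integrands defining the coefficients are now polynomials times smooth functions of the values of $s$. Hence $1/m$ and $\mathcal K(\cdot,z)$ have $C^\beta$ norms at most $C_\eta$, and $\|g_T\|_{C^\beta}\le C_\eta|T|$. Since $\Omega^{1/2}\lesssim\Omega$, the $C^\beta$ bound follows.

(c) Replace $a_{j\eta}$ by its midpoint step approximation. The $L^2$ error is at most $C_\eta h^{-1/2}/(kh)=o(h^{-1/2})$ for $j=1$, and at most $C_\eta\Omega/k=o(\Omega^{1/2})$ for $j=2$. Now let $\eta\to0$ sufficiently slowly. ∎

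**Proof of Theorem 1.** Lemma 4 gives the order of $\mathcal I$, and (11) gives $\Omega=O(1)$ when $\mathbf E\notin\mathcal S$. When $\mathbf E\in\mathcal S$, (10) and the choice $\xi=(-a_0,\mathbf E)$ give $\Omega\asymp\nu^{-2}$. This is (6), since $1+M^\circ_{ij}=\lambda(R_{ij}-\rho)$.

*Step 1.* If $X_i$ and $X_j$ share a cell, the conditional mean of $(Y_i-Y_j)^2/2$ is
$$
-M^\circ_{ij}\{s^2(X_i)+s^2(X_j)\}/2+O(k_0^{-2}).
$$
Up to $O(k_0^{-\min(\beta,2)})$, this equals the tangent line of $-M^\circ_{ij}s^2$ at the cell center, evaluated at $(X_i+X_j)/2$.

By condition 1 and Bernstein's inequality, with probability tending to one, every regression uses $\asymp N/k_0^2$ genes and has a uniformly well-conditioned design after its cell is rescaled to $[0,1]$. Given the intensities, the responses are independent and uniformly subexponential. Bernstein's inequality and a union bound give
$$
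\|\tilde v_{ij}+M^\circ_{ij}s^2\|_\infty=O_P\bigl(k_0^{-\min(\beta,2)}+k_0\sqrt{\log N/N}\bigr)=o_P(N^{-1/4}).
$$
Also $|\tilde M^\circ-M^\circ|\le2|\tilde Q+M^\circ|$. Thus $\epsilon=o_P(N^{-1/4})$, and in particular $\epsilon=o_P(\kappa)$.

*Step 2.* The folds are independent, so Lemma 3 can be applied conditionally on earlier folds. If $\mathbf E\notin\mathcal S$, then $|\tilde\lambda-\lambda|\lesssim\epsilon$ already. Otherwise Step 2 leaves $\epsilon$ unchanged, and Lemma 3(a) shows that its output satisfies
$$
|\tilde\lambda-\lambda|=O_P(N^{-1/2}\kappa^{-2}+\epsilon/\kappa)=o_P(1).
$$
In both cases, the starting value for Step 3 has
$$
r=O_P(\epsilon^2+N^{-1/2}\epsilon/\kappa+k^{-1})=o_P(N^{-1/2}).
$$

*Step 3.* Expanding the polynomial $\psi$ gives
$$
\psi(\tilde s,\tilde M)+\tilde\phi(\hat\xi)-\psi(s,M)=\tilde\phi(\hat\xi-\xi_0)+O_P(\epsilon^2+\epsilon|\tilde\lambda-\lambda|+k^{-1}).
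$$
The remainder is $O_P(r/\kappa)$. We have $\kappa^{-2}\lesssim NV$; when $\mathbf E\in\mathcal S$, this follows from $\nu\lesssim\tau$ and $\Omega\asymp\nu^{-2}$. So the remainder is $o_P(V^{1/2})$. Furthermore,
$$
\int|K_ha|+|t|\lesssim h^{-1/2}\|a+ta_0\|+|t|\lesssim(NV)^{1/2}\|L\xi\|. \tag{20}
$$
Hence $(\tilde\phi-\phi_{s,M})(\xi)=o_P((NV)^{1/2})\|L\xi\|$ uniformly. By Lemma 4, condition (15) holds in probability for $\tilde\phi$ and the nonrandom direction $\bar\zeta=\bar\zeta_1+s^2(x)\bar\zeta_2$.

*Step 4.* Apply Lemma 3(b) to each rotation and average. This gives $\hat V/V\to1$ in probability, and
$$
\hat\sigma^2(x)-\int K_h\sigma^2=\frac1N\sum_{g=1}^NS_g(\bar\zeta)+o_P(V^{1/2}).
$$
The summands are i.i.d. and centered, with variance $\|L\bar\zeta\|_*^2\sim NV$. By (16), their fourth moment is $\lesssim\mathrm E|L\bar\zeta|^4\lesssim k\|L\bar\zeta\|^4$. Since $k/N\to0$, Lyapunov's theorem applies. ∎

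**Proof of Theorem 2.** Use Lemma 3(b) with $\chi(\xi)=t$ and $\zeta=\bar\zeta_2$. As above,
$$
\hat\lambda-\lambda=\frac1N\sum_gS_g(\bar\zeta_2)+o_P\bigl((\Omega/N)^{1/2}\bigr),
$$
and $(N/\Omega)^{1/2}(\hat\lambda-\lambda)$ is asymptotically standard normal. Since $\Omega/N\to0$, the delta method for $\rho=1-1/\lambda$ completes the proof. ∎

**Proof of Theorem 3.** We first reduce to the contrasts. Draw the $\alpha_g$ independently and uniformly from $[-B,B]$, and let $\bar Y_g$ be the gene means. For fixed $N$, the total variation distance between the laws of $(\mathbf X_g,\mathbf U_g,\bar Y_g)_{g\le N}$ and $(\mathbf X_g,\mathbf U_g,\alpha_g)_{g\le N}$ is $O(N/B)$, uniformly over bounded $\sigma$. Let $B\to\infty$. Since the loss is bounded, it suffices to prove the lower bound for randomized estimators based on $(\mathbf X_g,\mathbf U_g)_{g\le N}$.

Fix a small $\eta$, and put
$$
\zeta_\eta=\zeta_{1\eta}+s^2(x)\zeta_{2\eta},\qquad \xi=(a,T)=V^{1/2}\zeta_\eta/\phi_{s,M}(\zeta_\eta).
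$$
By Lemma 4, $\iota_N=N\|L\xi\|_*^2$ lies within $C\eta$ of $1$ for large $N$, with $C$ independent of $\eta$. Therefore $|T^\circ|\lesssim N^{-1/2}$ and $|t|\lesssim(\Omega/N)^{1/2}\to0$. Lemma 4(b) gives
$$
\|a\|_{C^\beta}\le C_\eta\{(Nh^{2\beta+1})^{-1/2}+(\Omega/N)^{1/2}\}=O(1),
$$
$$
\|a\|_\infty\le C_\eta\{(Nh)^{-1/2}+w^2(\Omega/N)^{1/2}\}=o(\kappa).
$$
The last step uses $(Nh)^{-1/2}\lesssim N^{-1/3}$ and $w^2\lesssim\kappa$.

For bounded $\vartheta$, consider $(s+\vartheta a,M+\vartheta T)$. In the original parameters this is
$$
\sigma'^2=(\lambda+\vartheta t)(s+\vartheta a)^2,\qquad R'=(M+\vartheta T)/(\lambda+\vartheta t).
$$
The preceding bounds give conditions 2 and 4, and Lemma 2 gives $\Omega'=\Omega\{1+o(1)\}$. So these parameters form a neighbor, even when $\vartheta$ varies with $N$. By (20),
$$
\int K_h\sigma'^2=\int K_h\sigma^2+\vartheta V^{1/2}+o(V^{1/2}).
$$

Let $\Delta_\vartheta=\Gamma(s+\vartheta a,M+\vartheta T)-\Gamma$. It tends to zero uniformly in $\mathbf X$. By (8), (9) and (11),
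$$
\|\Delta_\vartheta-\vartheta L\xi\|\lesssim\|a\|_\infty(\|a\|+|T^\circ|)+|t|\,w\|a\|=o(N^{-1/2}).
$$
In particular, $N\mathrm E|\Delta_\vartheta|^3\to0$ and $N\mathrm E|\Delta_\vartheta|^4\to0$. Expand the normal log-likelihood to second order in $\Delta_\vartheta$. The first of these limits controls the remainder, and the second controls the variance of the quadratic term. The log-likelihood ratio of $\vartheta$ to $0$ is thus
$$
\vartheta\sum_gS_g(\xi)-\tfrac12\vartheta^2\iota_N+o_P(1),
$$
and the sum satisfies Lyapunov's condition. Put $\iota=1+C\eta$, and adjoin an independent $N(\vartheta(\iota-\iota_N)^{1/2},1)$ observation, which an estimator is free to ignore. The resulting experiments are locally asymptotically normal with information $\iota$.

We now use the local asymptotic minimax theorem [van der Vaart and Wellner (1996), Theorem 3.11.5]. For such experiments, and a target whose normalized shift tends to $\vartheta$, it states that
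$$
\sup_{F\text{ finite}}\ \liminf_N\ \max_{\vartheta\in F}\ \mathrm E_\vartheta\,l(\text{normalized error})\ge\mathrm E\,l(\iota^{-1/2}Z).
$$
Choosing a maximizing $\vartheta\in F$ for each $N$ produces a neighbor. Letting $\eta\to0$ proves the bound. Equality for $\hat\sigma^2(x)$ follows from Theorem 1, applied along each neighbor.

For $\rho$, repeat the argument with $\xi=(\Omega/N)^{1/2}\zeta_{2\eta}/t_{2\eta}$. Then $\rho'=\rho+\vartheta V_\rho^{1/2}+o(V_\rho^{1/2})$, and Theorem 2 gives equality for $\hat\rho$. ∎

**Proof of Theorem 4.** For the upper bound, take any parameter sequence in $\Theta_N$. By passing to subsequences, we may assume that $N\kappa^4$ either diverges or stays bounded. In the first case, Theorem 1 and $b(x)=O(h^\beta)$ give an error of
$$
O_P\{h^\beta+(Nh)^{-1/2}+N^{-1/2}\kappa^{-2}\}=O_P(r_N).
$$
In the second case $r_N\gtrsim1$, and truncation suffices.

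For the lower bound, reduce to the contrasts as in the previous proof. Under condition 2, the Kullback–Leibler divergence between two parameters is $\lesssim N\|\Gamma'-\Gamma\|^2$. By Le Cam's two-point argument, it suffices to find, for each term of $r_N$, two parameters with small divergence whose values of $\sigma^2(x)$ differ by that order.

Let $R$ be the matrix in the statement. The function $\sigma(y)=1+\sqrt{12}\,\tau(y-\frac12)$ has variation exactly $\tau$. For $\tau\le2\tau_0$ and small $\tau_0$, it satisfies condition 2 with a margin. Let $c_1>0$ be a small constant.

For the first term, take $\tau=2\tau_0$. Add $c_1h^\beta\varphi\{(\cdot-x)/h\}$ to $\sigma^2$, where $h=N^{-1/(2\beta+1)}$ and $\varphi$ is a smooth bump with $\varphi(0)=1$. Both parameters lie in $\Theta_N$ for large $N$. The separation is $c_1h^\beta$, and the divergence is $\lesssim c_1^2Nh^{2\beta+1}=c_1^2$.

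For the second term, suppose $\mathbf E\in\mathcal S$ and take $\tau=\tau_N$. Keep $s$ fixed and replace $M$ by $M+t\mathbf E$, where $t=c_1\min(1,N^{-1/2}\tau_N^{-2})$. This multiplies $\sigma^2$ by $1+t/\lambda$, so the variation does not decrease, and both parameters lie in $\Theta_N$. The separation is $ts^2(x)$. By (8), $\Gamma'-\Gamma=t(\mathbf C\mathbf s)(\mathbf C\mathbf s)^T$, and here $w\lesssim\tau_N$. The divergence is therefore $\lesssim Nt^2\tau_N^4\le c_1^2$. ∎

**Proof of Corollary 1.** Here $M=\mathbf I+(\lambda-1)\mathbf E$ and $\mathcal T=\operatorname{span}\{\mathbf E\}$. Put $s_1=\mathrm Es(X_1)$, $\bar u=s-s_1$ and $c_i=\mathbf C\mathbf e_i$. Then $|c_i|^2=(I-1)/I$, and $c_i^Tc_j=-1/I$ for $i\ne j$. Since $w\to0$, we have $\Gamma=s_1^2\mathbf I+o(1)$ and $G_i=2s_1c_ic_i^T+o(1)$ uniformly. The identity $m=4\lambda^2s^2\mathcal I$ gives
$$
\mathcal I(x)\sim\frac{(I-1)^2f(x)}{2I\sigma^4(x)} .
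$$

Next, $\Omega^{-1}=\inf_a\|L(a,\mathbf E)\|_*^2$. By (10), the infimum may be restricted to $\|a\|\le Cw\tau$, a set that contains $-\bar u^2/(2s)$ when $C$ is large. On this set,
$$
L(a,\mathbf E)=\sum_i(2sa+\bar u^2)(X_i)\,c_ic_i^T+\sum_{i<j}\bar u(X_i)\bar u(X_j)(c_ic_j^T+c_jc_i^T)
$$
up to an error of norm $\lesssim w\|a\|\lesssim w^2\tau=o(\tau^2)$.

By independence, the terms of the second sum are orthogonal to each other and to the first sum, in the unweighted inner product. The first sum vanishes at $a=-\bar u^2/(2s)$. Since $\mathrm E\bar u^2(X_1)=\gamma^2s_1^2$,
$$
\Omega^{-1}\sim\frac{\gamma^4}{2}\binom I2\frac{2\{(I-1)^2+1\}}{I^2}=\frac{(I-1)(I^2-2I+2)}{2I}\,\gamma^4 .
$$
Substituting both expressions into (5) gives the result. ∎
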